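# Asynchronous Gossip Optimization with Constant Stepsizes: A Short Proof of the Error Bounds

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof of the two error bounds of Sundhar Ram, Nedić and Veeravalli [9] for the gossip subgradient algorithm with uncoordinated constant stepsizes. Both bounds follow from one inequality for a single iteration, and no estimate of the disagreement among the iterates is needed. The assumptions are those of [9], and the network term in each bound is smaller by a factor of order $\sqrt m$, where $m$ is the number of agents.

## 1 Introduction

The algorithm of [8] minimizes a sum of convex functions over a network by combining the pairwise averaging of [1] with noisy projected subgradient steps. For constant stepsizes, Sundhar Ram, Nedić and Veeravalli [9] give two limiting error bounds, one for strongly convex functions and one for general convex functions. Their argument has two stages. A first recursion bounds the distance of the iterates from their average, and the result is inserted into a second recursion for the distance to a solution. A separate disagreement estimate is also used in the extension by Lee and Nedić [3], and in recent analyses of synchronous methods [6, 11].

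In this paper we remove the first stage. Averaging two iterates lowers the sum of their squared distances to a solution by an explicit amount, which is discarded in [9]. Added to the progress made by the subgradient steps, this amount forms the objective of a *proximal problem* for each of the two agents. We apply the spectral gap inequality to the solutions of these problems, rather than to the iterates. Each error bound then follows by completing a square.

The ingredients have precedents. The spectral gap inequality for gossip is from [1]. Using the decrease produced by a random projection to absorb an error term is familiar from methods with randomly sampled constraints [5, 10]. Proximal points that appear only in the analysis of a subgradient method are used in [2]. Our contribution is their combination in Lemma 2, which we have not seen elsewhere.

## 2 Problem, algorithm and assumptions

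Vector norms are Euclidean and matrix norms are spectral. We write $e_i$ for the $i$-th unit vector of $\mathbb R^m$ and $\mathbf 1$ for the all-ones vector.

There are $m\ge2$ agents, placed at the nodes $V=\{1,\dots,m\}$ of an undirected graph without loops. Their problem is

$$
\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x)\qquad\text{subject to}\quad x\in X\subseteq\mathbb R^n. \tag{1}
$$

Agent $i$ starts from a possibly random point $x_{i,0}\in X$. Let $\mathcal F_k$ denote the history of the algorithm through iteration $k$. At iteration $k$, a pair $(I_k,J_k)$ is drawn independently of $\mathcal F_{k-1}$, and it equals $(i,j)$ with probability $P_{ij}/m$. Here $P$ is a stochastic matrix with $P_{ij}>0$ exactly when $i$ and $j$ are neighbors. This is the Poisson clock model of [1, 9], observed at its ticks. The two selected agents compute

$$
v_k=\tfrac12\,(x_{I_k,k-1}+x_{J_k,k-1}),\qquad
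x_{i,k}=P_X\big[v_k-\alpha_i(\nabla f_i(v_k)+\epsilon_{i,k})\big],\quad i\in\{I_k,J_k\}, \tag{2}
$$

and the others keep $x_{i,k}=x_{i,k-1}$. In (2), $P_X$ is the projection on $X$, $\alpha_i>0$ is the stepsize of agent $i$, $\nabla f_i$ denotes a subgradient, and $\epsilon_{i,k}$ is a random error.

**Assumption 1** *Any two agents are joined by a path in the graph.*

**Assumption 2** *$X$ is a compact convex set, and every $f_i$ is finite and convex on an open neighborhood of $X$.*

**Assumption 3** *Given $\mathcal F_{k-1},I_k,J_k$, each error $\epsilon_{i,k}$ with $i\in\{I_k,J_k\}$ almost surely has mean zero and mean squared norm at most $\nu^2$.*

By Assumption 2, problem (1) has a solution $x^*$, with value $f^*$. Moreover, all subgradients of the $f_i$ on $X$ are bounded in norm by a constant $C$, so each $f_i$ is $C$-Lipschitz on $X$. Let $C_X$ be the diameter of $X$.

Agent $i$ is selected with probability $\gamma_i=\frac1m(1+\sum_jP_{ji})$. We put $\omega_i=\gamma_i\alpha_i$ and

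$$
\gamma=\min_i\gamma_i,\qquad \bar\alpha=\max_i\alpha_i,\qquad \bar\omega=\max_i\omega_i,\qquad \underline\omega=\min_i\omega_i,\qquad \rho=\bar\omega/\underline\omega .
$$

Two agents are selected at each iteration, so $\sum_i\gamma_i=2$. Hence

$$
\gamma\le \frac2m,\qquad m\underline\omega\le2\bar\alpha,\qquad \sum_{i=1}^m\omega_i^2\le2\bar\alpha\bar\omega. \tag{3}
$$

## 3 Preliminaries

As in [9], let $W_k=I-\frac12(e_{I_k}-e_{J_k})(e_{I_k}-e_{J_k})^T$ and $\lambda=\|\mathsf E[W_k]-\frac1m\mathbf 1\mathbf 1^T\|^2$. We denote the spectral gap by

$$
\delta=1-\sqrt\lambda .
$$

The first lemma is standard.

**Lemma 1.** *Under Assumption 1, we have $0<\delta\le\gamma$, and any fixed vectors $p_1,\dots,p_m\in\mathbb R^n$ with average $\bar p$ satisfy*

$$
\tfrac12\,\mathsf E\big[\|p_{I_k}-p_{J_k}\|^2\big]\ge\delta\sum_{i=1}^m\|p_i-\bar p\|^2. \tag{4}
$$

*Proof.* The matrix $\mathsf E[W_k]$ is symmetric, positive semidefinite, and fixes $\mathbf 1$. Thus $\delta$ is the minimum of

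$$
z^T(I-\mathsf E[W_k])z=\tfrac12\,\mathsf E[(z_{I_k}-z_{J_k})^2]
$$

over unit vectors $z\perp\mathbf 1$. This minimum is positive because the graph is connected. Applying this description of $\delta$ to each coordinate of the vectors $p_i-\bar p$ gives (4). Applying it to $e_i-\frac1m\mathbf 1$ gives $\gamma_i/2\ge\delta(1-1/m)\ge\delta/2$. $\square$

The only quantity we follow in time is

$$
\Phi_k=\sum_{i=1}^m\|x_{i,k}-x^*\|^2 .
$$

**Lemma 2.** *Suppose that Assumptions 1–3 hold. Let $c\ge0$, and let $\varphi_1,\dots,\varphi_m$ be continuous functions on $X$ such that $2\alpha_i\varphi_i(u)-c\|u\|^2$ is convex and*

$$
\varphi_i(u)\le\nabla f_i(u)^T(u-x^*)\qquad\text{for all }u\in X.
$$

*Then for each $k\ge1$ there are $\mathcal F_{k-1}$-measurable points $p_1,\dots,p_m\in X$, with average $\bar p$, such that*

$$
\mathsf E[\Phi_k\mid\mathcal F_{k-1}]\le\Phi_{k-1}-Q_k+m\bar\alpha\bar\omega(C+\nu)^2, \tag{5}
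$$

*where*

$$
Q_k=\sum_{i=1}^m\Big(\gamma_i\|p_i-x_{i,k-1}\|^2+2\omega_i\varphi_i(p_i)+(1+c)\delta\|p_i-\bar p\|^2\Big).
$$

*Proof.* Write $x_i,I,J,v$ for $x_{i,k-1},I_k,J_k,v_k$. For every $i\in V$, let $p_i$ be the minimizer over $X$ of

$$
h_i(u)=\|u-x_i\|^2+2\alpha_i\varphi_i(u).
$$

This proximal point is a continuous function of $x_i$, so it is $\mathcal F_{k-1}$-measurable. Since $h_i(u)-(1+c)\|u\|^2$ is convex, $h_i$ grows quadratically away from its minimizer: $h_i(u)\ge h_i(p_i)+(1+c)\|u-p_i\|^2$ on $X$. Also $v\in X$ and $\|v-p_I\|^2+\|v-p_J\|^2\ge\frac12\|p_I-p_J\|^2$. Therefore

$$
h_I(v)+h_J(v)\ge h_I(p_I)+h_J(p_J)+\tfrac{1+c}2\|p_I-p_J\|^2. \tag{6}
$$

For $i\in\{I,J\}$, the nonexpansiveness of $P_X$ and Assumption 3 give

$$
\mathsf E\big[\|x_{i,k}-x^*\|^2\mid\mathcal F_{k-1},I,J\big]\le\|v-x^*\|^2-2\alpha_i\varphi_i(v)+\alpha_i^2(C+\nu)^2.
$$

Since $v$ is the midpoint of $x_I$ and $x_J$, the parallelogram law reads

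$$
2\|v-x^*\|^2=\sum_{i\in\{I,J\}}\big(\|x_i-x^*\|^2-\|v-x_i\|^2\big).
$$

The other agents do not move, so the last two relations yield

$$
\mathsf E[\Phi_k\mid\mathcal F_{k-1},I,J]\le\Phi_{k-1}-h_I(v)-h_J(v)+(\alpha_I^2+\alpha_J^2)(C+\nu)^2.
$$

Now insert (6) and average over the pair $(I,J)$, which is independent of $\mathcal F_{k-1}$ and contains $i$ with probability $\gamma_i$. By (4) and $\sum_i\gamma_i\alpha_i^2\le m\bar\alpha\bar\omega$, we obtain (5). $\square$

## 4 Error Bounds

It remains to bound $Q_k$ from below. This is a deterministic task, in which we use nothing about the points $p_i$ except that they lie in $X$. We begin with the strongly convex case.

**Proposition 1.** *Suppose that Assumptions 1–3 hold, that each $f_i$ is strongly convex on $X$ with constant $\sigma_i>0$, and that $2\alpha_i\sigma_i<1$ for all $i$. Put $q=\max_i\{1-2\gamma_i\alpha_i\sigma_i\}$. Then*

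$$
\limsup_{k\to\infty}\sum_{i=1}^m\mathsf E\big[\|x_{i,k}-x^*\|^2\big]\le\frac{\bar\omega-\underline\omega}{1-q}\,2mCC_X+\frac{\bar\alpha\bar\omega}{1-q}\left(m+\frac{6-4/m}{1-\sqrt\lambda}\right)(C+\nu)^2 .
$$

*Proof.* By the optimality condition for (1) (see [7, Theorems 23.8 and 27.4]), there are subgradients $g_i$ of $f_i$ at $x^*$ such that $\sum_ig_i^T(u-x^*)\ge0$ for all $u\in X$. Take

$$
\varphi_i(u)=g_i^T(u-x^*)+\sigma_i\|u-x^*\|^2,\qquad c=1-q=\min_i2\gamma_i\alpha_i\sigma_i .
$$

Strong convexity gives $(\nabla f_i(u)-g_i)^T(u-x^*)\ge\sigma_i\|u-x^*\|^2$, and we have $c\le2\alpha_i\sigma_i$. So Lemma 2 applies, and

$$
\begin{aligned}
Q_k\ge{}&\sum_i\big(\gamma\|p_i-x_{i,k-1}\|^2+c\|p_i-x^*\|^2\big)+\sum_i2\omega_i\,g_i^T(\bar p-x^*)\\
&+\sum_i\big((1+c)\delta\|p_i-\bar p\|^2+2\omega_i\,g_i^T(p_i-\bar p)\big).
\end{aligned}
$$

Let $\tau=1+c/\gamma$. The first sum is at least $(c/\tau)\Phi_{k-1}$, by the triangle inequality and $(a+b)^2\le(\frac1\gamma+\frac1c)(\gamma a^2+cb^2)$.

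The second sum would be nonnegative if every weight $2\omega_i$ were replaced by $\bar\omega+\underline\omega$. This replacement changes each weight by at most $\bar\omega-\underline\omega$, so the sum is at least $-m(\bar\omega-\underline\omega)CC_X$.

In the third sum, completing the square bounds the $i$-th term below by $-\omega_i^2C^2/((1+c)\delta)$. Thus (5) and (3) give

$$
\mathsf E[\Phi_k]\le\Big(1-\frac c\tau\Big)\mathsf E[\Phi_{k-1}]+B,\qquad
B=m(\bar\omega-\underline\omega)CC_X+\bar\alpha\bar\omega\Big(m+\frac2{(1+c)\delta}\Big)(C+\nu)^2. \tag{7}
$$

Since $2\alpha_i\sigma_i<1$ for all $i$, we have $0<c<\gamma\le1$. It follows that $\limsup_k\mathsf E[\Phi_k]\le\tau B/c$, that $\tau\le2$, and that

$$
\tau=1+c+\frac c\gamma(1-\gamma)\le(1+c)(2-\gamma).
$$

The inequality $\tau\le2$ gives the first term of the stated bound. For the second term, we use $\delta\le\gamma\le2/m$ to get

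$$
\tau\Big(m+\frac2{(1+c)\delta}\Big)\le2m+\frac{4-2\gamma}\delta\le m+\frac{4+(m-2)\gamma}\delta\le m+\frac{6-4/m}\delta .\qquad\square
$$

Proposition 1 of [9] is the same statement with $2\sqrt{2m}$ in place of $6-4/m$. It follows for every $m\ge2$, because $\sqrt{2m}+\sqrt{2m}+4/m\ge6$ by the arithmetic–geometric mean inequality.

We turn to general convex functions.

**Proposition 2.** *Suppose that Assumptions 1–3 hold. Then, for every agent $j$ and every $k\ge1$,*

$$
\frac1k\sum_{t=1}^k\mathsf E[f(x_{j,t-1})]\le f^*+\frac{mC_X^2}{2\underline\omega k}+m(\rho-1)CC_X+\bar\alpha\left(\frac{2m}{1-\sqrt\lambda}+\frac m2\rho\right)(C+\nu)^2 .
$$

*Proof.* Apply Lemma 2 at time $t$ with $\varphi_i=f_i-f_i(x^*)$ and $c=0$. Put $a=\|p_j-x_{j,t-1}\|$ and $b=(\sum_i\|p_i-\bar p\|^2)^{1/2}$. We have

$$
\sum_i\|p_i-p_j\|^2\le\sum_{i<\ell}\|p_i-p_\ell\|^2=mb^2,
$$

so the triangle and Cauchy–Schwarz inequalities give $\sum_i\|p_i-x_{j,t-1}\|\le m(a+b)$. Each $f_i$ is $C$-Lipschitz, and hence

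$$
\sum_i\varphi_i(p_i)\ge f(x_{j,t-1})-f^*-mC(a+b).
$$

Using $\gamma_j\ge\delta$ and $|\varphi_i|\le CC_X$, and then completing the squares in $a$ and $b$, we find

$$
\begin{aligned}
Q_t&\ge\delta(a^2+b^2)+2\underline\omega\sum_i\varphi_i(p_i)-2m(\bar\omega-\underline\omega)CC_X\\
&\ge2\underline\omega\big(f(x_{j,t-1})-f^*\big)-\frac{2(m\underline\omega C)^2}\delta-2m(\bar\omega-\underline\omega)CC_X .
\end{aligned}
$$

Substitute this in (5), take expectations and divide by $2\underline\omega$. Since $m\underline\omega\le2\bar\alpha$, we obtain

$$
\mathsf E[f(x_{j,t-1})]-f^*\le\frac{\mathsf E[\Phi_{t-1}]-\mathsf E[\Phi_t]}{2\underline\omega}+m(\rho-1)CC_X+\frac{2m\bar\alpha C^2}\delta+\frac m2\rho\bar\alpha(C+\nu)^2 .
$$

Averaging over $t=1,\dots,k$ and using $\Phi_0\le mC_X^2$ finishes the proof. $\square$

Proposition 2 of [9] bounds the limit superior of the same average, with no $1/k$ term and with $(\rho+m)\sqrt{2m}$ in place of $2m$. It follows by letting $k\to\infty$, because $\sqrt{2m}\ge2$.

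## 5 Discussion

Both bounds of [9] come from the single inequality (5). The coefficient of $1/(1-\sqrt\lambda)$ drops from $2\sqrt{2m}$ to less than $6$ in the strongly convex case, and from $(\rho+m)\sqrt{2m}$ to $2m$ in the convex case. The gap itself still depends on the network size, since $\delta\le2/m$. Relation (7) and Proposition 2 also give bounds at every finite time.

The proof bypasses two delicate steps of [9]. First, the point at which an agent evaluates its subgradient depends on the selected pair, so the probability $\gamma_i$ cannot in general be factored out of an expectation involving that point. The points $p_i$ are fixed before the pair is drawn, and for them the factorization is exact. Second, $\lambda$ is defined in [9] as the square of the second largest eigenvalue of $\mathsf E[W_k]$, whereas the contraction estimate (14) there requires the eigenvalue itself. We have kept the squared definition, which gives the smaller bounds, so the statements of [9] are established under either reading.
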